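# Amplification by Shuffling with an Optimal Number of Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reports with $\varepsilon_0$-local differential privacy become much more private when they are computed on a uniformly random permutation of the $n$ records. Drawing that permutation takes $\Theta(n\log n)$ secret bits. We prove that, for fixed $\varepsilon_0$, the same amplification is possible with $O(n)$ bits, and we find the exact constant.

Let $\theta=\varepsilon_0/(1-e^{-\varepsilon_0})$ and $\kappa=\theta-1-\ln\theta$. We construct a polynomial-time shuffler with a seed of $(1+o(1))\,n\kappa/\ln 2$ bits. For every adaptive sequence of $\varepsilon_0$-private randomizers and every dataset, the reports it produces are statistically close to those of the uniform shuffle. It therefore attains the optimal amplification bound, with no computational assumption. A shuffler whose entropy is smaller by a constant factor cannot make the central privacy parameters tend to zero. For superpolynomially small $\delta$ we also determine the second-order term of the optimal seed length.

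## 1 Introduction

A collector of sensitive statistics can protect its users in two ways. It can have each user add noise to their report, and it can hide which report came from which user. Erlingsson, Feldman, Mironov, Raghunathan, Talwar and Thakurta [EFMRTT19] proved that the second protection strengthens the first. Their main theorem considers $n$ records that are put in uniformly random order and then passed to adaptively chosen $\varepsilon_0$-differentially private randomizers. For $\varepsilon_0<1/2$, the sequence of reports is $(O(\varepsilon_0\sqrt{\log(1/\delta)/n}),\delta)$-differentially private.

The gain comes entirely from the secrecy of the permutation. The theorem asks for about $\log_2 n$ secret bits per user, although a report carries only a bounded amount of information. The obvious way to save randomness is to shuffle within groups of $g$ users. This costs about $\log_2 g$ bits per user, but it replaces $n$ by $g$ in the privacy bound.

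We show that this trade-off can be avoided. The full amplification is available once the secret randomness per user exceeds the Shannon capacity of a report. Below that threshold, the guarantee does not tend to zero as the population grows.

### 1.1 Background and related work

**Amplification by uniform shuffling.** Cheu et al. [CSUZZ19] treated binary randomized response, and Balle et al. [BBGN19] treated an arbitrary fixed randomizer. For the adaptive setting of [EFMRTT19], Feldman, McMillan and Talwar [FMT21] obtained
$$\varepsilon=O\Big((1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\log(1/\delta)/n}\Big),$$
which is optimal up to a constant factor. Later work gives Rényi bounds and sharper constants for particular randomizers or classes of them [FMT23, SCW25a, TL26], as well as mutual-information bounds [SCW25b]. All of these results use a uniform permutation.

**Weaker shufflers.** The closest earlier results relax the shuffler to make it easier to implement. They concern differentially oblivious shufflers [GKLX22, ZS22], imperfect shufflers [GKMNZ23], and the alternating shuffler [BBG23]. The last draws $\Theta(n\log n)$ bits, and with two rounds it has a provably worse dependence on $\varepsilon_0$. We know of no earlier information-theoretic amplification theorem that reaches the rate $n^{-1/2}$ with a data-independent permutation drawn from $o(n\log n)$ bits.

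**Randomness as a resource.** Canonne, Su and Vadhan [CSV25] study the number of random bits needed to answer counting queries privately. As in their work, our adversary is computationally unbounded. A cryptographic generator would shorten the seed further, but would give only computational privacy.

**Resolvability and pseudorandomness.** The principle that capacity governs the randomness needed to imitate the output of a channel is due to Wyner [Wyn75] and Han and Verdú [HV93]. Watanabe and Hayashi [WH14] study its second-order term, and Cuff [Cuf16] shows that random codebooks succeed with very high probability. We also use pairwise independent sampling [CG89] and the idea of reusing random bits about which little has been revealed [INW94, NZ96]. Our setting adds three requirements. The codewords must be permutations, the codebook must be explicit, and one codebook must serve all adaptive protocols, including those designed against it.

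### 1.2 Our contributions

Let $\kappa=\kappa(\varepsilon_0)$ be the constant from the abstract. It is the supremum of the capacities of $\varepsilon_0$-private randomizers, and it appears in Wang et al. [WHW+16]. It is asymptotic to $\varepsilon_0^2/8$ for small $\varepsilon_0$ and to $\varepsilon_0$ for large $\varepsilon_0$.

**Amplification from a short seed.** Theorem 5 strengthens the theorems of [EFMRTT19] and [FMT21] by replacing the uniform permutation with an explicit one generated from
$$\frac{n\kappa}{\ln 2}+O\Big(n^{2/3}\big(e^{\varepsilon_0}\ln(n/\delta)\big)^{1/3}\ln n\Big)$$
bits. The class of protocols is the same, $\varepsilon$ is exactly that of [FMT21], and $\delta$ is doubled. At $\varepsilon_0=1$ the cost tends to about $0.18$ bits per user.

The improvement is in the hypothesis on the shuffler: we do not lower the value of $\varepsilon$ for the uniform shuffle. Because we approximate the whole output distribution, any sharper $(\varepsilon,\delta)$ bound for the uniform shuffle transfers as well.

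**A matching lower bound.** Theorem 9 shows that an $(\varepsilon,\delta)$ guarantee requires a permutation of entropy at least $n(\kappa-\varepsilon^2/2-3\varepsilon_0\delta)$. This holds even for non-adaptive protocols and with unlimited public randomness. For a given randomizer, both bounds hold with its own capacity in place of $\kappa$.

**The second-order term.** Fix $\varepsilon_0$ and let $\ln n\ll\ln(1/\delta)\ll n$. Theorem 11 shows that the shortest seed achieving the bound of [FMT21] has $s$ bits, where
$$s\ln 2=n\kappa+(1+o(1))\sqrt{2vn\ln(1/\delta)},\qquad v=(\theta-1)(\varepsilon_0+1-\theta).$$
The shuffler that attains this finer bound is not explicit.

### 1.3 Organization of the paper

Section 2 collects definitions and information-theoretic tools. Section 3 describes a sampler that lets several groups share most of their random bits. Section 4 builds the shuffler from this sampler and proves the lower bounds. Section 5 discusses limitations and open questions.

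## 2 Technical Preliminaries and Background

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_{<t}=(z_1,\dots,z_{t-1})$. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are measured in nats. Total variation distance is $\mathrm{TV}$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Differential privacy.** Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(A)\le e^{\varepsilon}P'(A)+\delta$ and $P'(A)\le e^{\varepsilon}P(A)+\delta$ for every event $A$. Closeness is preserved by taking mixtures with the same weights. Two consecutive $(\varepsilon,\delta)$-close steps give $(2\varepsilon,(1+e^\varepsilon)\delta)$-closeness.

An algorithm is $(\varepsilon,\delta)$-DP if its output laws are $(\varepsilon,\delta)$-close on datasets that differ in one record. A randomizer $R$ is $\varepsilon_0$-DP if $R(z\mid x)\le e^{\varepsilon_0}R(z\mid x')$ for all $x,x',z$. Its support then does not depend on $x$, and we ignore outputs outside the support. Randomizers have finite ranges throughout; Remark 1 treats general ranges.

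**Protocols and shufflers.** An *$\varepsilon_0$-protocol* is a sequence of randomizers $R_t(z_t\mid z_{<t},x)$, $t\in[n]$, each of which is $\varepsilon_0$-DP in $x$ for every history $z_{<t}$. Let $\Pi$ be a random permutation of $[n]$, independent of the data. On a dataset $D=(x_1,\dots,x_n)$, the algorithm $\mathcal A_\Pi$ draws $z_t$ from $R_t(\cdot\mid z_{<t},x_{\Pi(t)})$ for $t=1,\dots,n$ and outputs $(z_1,\dots,z_n)$.

We write $\mathcal A_{\rm unif}$ when $\Pi$ is uniform. A *shuffler with seed length $s$* is a public map $G$ from $\{0,1\}^s$ to permutations of $[n]$. We write $\mathcal A_G$ when $\Pi$ is the image under $G$ of a secret uniform seed.

**Theorem 1** ([FMT21, Theorem 3.1]). *Let $\delta\in(0,1]$ and $e^{\varepsilon_0}\le n/(16\ln(2/\delta))$. For every $\varepsilon_0$-protocol, $\mathcal A_{\rm unif}$ is $(\varepsilon^*,\delta)$-DP, where*
$$\varepsilon^*=\varepsilon^*(n,\varepsilon_0,\delta)=\ln\left(1+\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1}\left(8\sqrt{\frac{e^{\varepsilon_0}\ln(4/\delta)}{n}}+\frac{8e^{\varepsilon_0}}{n}\right)\right).$$

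Under this hypothesis, $e^{\varepsilon^*}\le 1+2\sqrt2+1/(2\ln 2)<5$.

**Capacity.** The capacity $\mathrm{cap}(R)$ is the supremum of $I(X;R(X))$ over finitely supported $X$. An *$(\varepsilon_0,C)$-protocol* is an $\varepsilon_0$-protocol whose randomizers have capacity at most $C$ for every history.

For $a\in[e^{-\varepsilon_0},1]$ define
$$q(a)=\frac{1-a}{1-e^{-\varepsilon_0}},\qquad Y_a=\ln a+\varepsilon_0\cdot\mathrm{Bernoulli}(q(a)).$$
With $\theta=\varepsilon_0/(1-e^{-\varepsilon_0})$, we have $\mathbb E Y_a=\ln a+\theta(1-a)$. This is largest at $a=1/\theta\in(e^{-\varepsilon_0},1)$, where
$$\mathbb EY_{1/\theta}=\kappa=\theta-1-\ln\theta,\qquad \operatorname{Var}Y_{1/\theta}=v=(\theta-1)(\varepsilon_0+1-\theta).$$
In particular $\kappa\le\varepsilon_0$.

The next lemma combines the bound of [WHW+16] with the classical description of capacity as a radius [Gal68, Sib69].

**Lemma 2.** *Let $R$ be $\varepsilon_0$-DP and let $\mathcal X$ be a finite set of inputs.*

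1. *We have $\mathrm{cap}(R)\le\kappa$. Some mixture $Q$ of the laws $R(\cdot\mid x)$ satisfies $\mathrm{KL}(R(\cdot\mid x)\|Q)\le\mathrm{cap}(R)$ for all $x\in\mathcal X$.*
2. *For every $\gamma>0$, some distribution $Q$ satisfies $\sum_zR(z\mid x)^{1+\gamma}Q(z)^{-\gamma}\le\max_a\mathbb Ee^{\gamma Y_a}$ for all $x\in\mathcal X$.*

*Proof.* Let $\mu$ be a prior on $\mathcal X$, let $\mu R$ be the output law, and put $f_z(x)=R(z\mid x)/(\mu R)(z)$. The function $f_z$ has $\mu$-mean one. It takes values in $[a,ae^{\varepsilon_0}]$, where $a=\min f_z\in[e^{-\varepsilon_0},1]$. Replacing $f_z$ by the mean-one variable supported on the two endpoints can only increase the mean of a convex function. Therefore
$$\mathbb E_\mu[f_z\ln f_z]\le\mathbb EY_a\le\kappa,\qquad \mathbb E_\mu f_z^{1+\gamma}\le\mathbb Ee^{\gamma Y_a}.\tag{1}$$
Averaging the first inequality over $z$ gives $\mathrm{cap}(R)\le\kappa$, since $\mathcal X$ and $\mu$ are arbitrary.

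Now let $\mu$ maximize the mutual information $I_\mu$ among priors on $\mathcal X$. The derivative of $I_\mu$ toward the point mass at $x$ is $\mathrm{KL}(R(\cdot\mid x)\|\mu R)-I_\mu$, and it is nonpositive. So $Q=\mu R$ proves part 1.

For part 2, let $w_\mu(z)=(\sum_x\mu(x)R(z\mid x)^{1+\gamma})^{1/(1+\gamma)}$ and choose $\mu$ to maximize $F=\sum_zw_\mu(z)$. By (1), $F^{1+\gamma}\le\max_a\mathbb Ee^{\gamma Y_a}$. Differentiating toward the point mass at $x$ gives $\sum_zR(z\mid x)^{1+\gamma}w_\mu(z)^{-\gamma}\le F$. Take $Q=w_\mu/F$. ∎

Thus every $\varepsilon_0$-protocol is an $(\varepsilon_0,\kappa)$-protocol.

**Information density.** For finite random variables $U,Z$ with joint law $P$, let $\imath(U;Z)$ be the random variable $\ln\frac{P(Z\mid U)}{P(Z)}$. Any distribution $Q$ satisfies $\mathbb E[Q(Z)/P(Z)]\le1$. Markov's inequality then gives
$$\Pr\left[\imath(U;Z)>\ln\frac{P(Z\mid U)}{Q(Z)}+\Lambda\right]\le e^{-\Lambda}.\tag{2}$$

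Differential privacy is known to bound the information density of independent inputs [DFHPRR15, RRST16]. We need a version that allows dependent coordinates.

**Lemma 3.** *Let $U$ be a random string of fixed length at most $L$ over $[K]$, jointly distributed with $Z$, and let $0<\alpha\le1/2$. Suppose the following holds for every prefix $u_{<i}$ and any two symbols $b,b'$ that can follow it: the laws of $Z$ given $U_{\le i}=(u_{<i},b)$ and given $U_{\le i}=(u_{<i},b')$ are $(\alpha,\delta)$-close. Then for every $\Lambda>0$,*
$$\Pr\big[\imath(U;Z)>16\alpha^2L+\Lambda\big]\le e^{-\Lambda}+3KL\delta/\alpha .$$

*Proof.* Condition on $U_{<i}$. Let $p(b)$ be the probability that $U_i=b$, let $P_b$ be the law of $Z$ in that case, and let $P=\sum_bp(b)P_b$. Each $P_b$ is $(\alpha,\delta)$-close to $P$.

Applying closeness to the set $\{P_b>e^{2\alpha}P\}$ bounds its $P$-measure by $\delta/(e^{2\alpha}-e^\alpha)\le\delta/\alpha$. Likewise $\{P_b<e^{-2\alpha}P\}$ has $P$-measure at most $\delta/(1-e^{-\alpha})\le2\delta/\alpha$. Call step $i$ *bad* if $Z$ lies in one of these sets for some $b$. A step is bad with probability at most $3K\delta/\alpha$.

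Let $V_i=0$ if step $i$ is bad, and $V_i=P_{U_i}(Z)/P(Z)$ otherwise. Badness is determined by $(Z,U_{<i})$. At a step that is not bad,
$$\mathbb E[V_i\mid Z,U_{<i}]=\sum_bp(b)\frac{P_b(Z)^2}{P(Z)^2}=1+\sum_bp(b)\Big(\frac{P_b(Z)}{P(Z)}-1\Big)^2\le1+16\alpha^2 .$$
Hence $\mathbb E\prod_iV_i\le e^{16\alpha^2L}$. If no step is bad, the product telescopes to $e^{\imath(U;Z)}$. Markov's inequality and a union bound finish the proof. ∎

## 3 Shared Codebooks for Product Channels

**Setup.** Suppose that $K$ groups need independent uniform elements $U_j$ of finite sets $\Omega_j$, each of size at most $L!$. An observer sees a variable $Z$ that reveals about $\rho$ nats on each $U_j$. We want to pay about $\rho$ per group instead of $\ln|\Omega_j|$.

**Outline.** All groups use one codebook of pairwise independent codewords, and each picks its own index into it. The codebook is part of the secret seed. For this reason the sampler does not have to know the observer's channel.

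Number each $\Omega_j$ from zero, and identify $\mathbb F_{2^r}$ with $\{0,\dots,2^r-1\}$ as a set.

> **Algorithm 1:** $\mathsf{Share}(\Omega_1,\dots,\Omega_K;\rho,\tau)$
>
> 1. Let $\ell=\lceil\log_2(2e^\rho/\tau^2)\rceil$ and $r=\ell+\lceil\log_2(L!/\tau)\rceil$.
> 2. Draw independent uniform $h_0,h_1\in\mathbb F_{2^r}$, and let $h(y)=h_1y+h_0$.
> 3. Draw independent uniform $y_1,\dots,y_K\in\{0,\dots,2^\ell-1\}$.
> 4. Return $\tilde U_j=\phi_j(h(y_j))$ for $j\in[K]$, where $\phi_j(w)$ is element number $w\bmod|\Omega_j|$ of $\Omega_j$.

For $\rho\ge0$ and $\tau\le1/e$, the number $s=2r+K\ell$ of bits used satisfies
$$s\ln2\le(K+2)\rho+O\big(K\ln(1/\tau)+L\ln L\big).\tag{3}$$

**Theorem 4** (Sharing a codebook). *Consider a channel with finite range of the form $P(z\mid u_1,\dots,u_K)=\prod_jg_j(z,u_j)$, with $g_j\ge0$. Let $Z$ be its output on independent uniform inputs $U_j$, and let $\tilde Z$ be its output on the inputs produced by Algorithm 1. If $\Pr[\imath(U_j;Z)>\rho]\le\xi$ for every $j$, then $\mathrm{TV}(Z,\tilde Z)\le K(\xi+2\tau)$.*

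*Proof.* Fix $z$ with $\Pr[Z=z]>0$, and let $\bar g_j(z)=\mathbb Eg_j(z,U_j)$. Then $\Pr[Z=z]=\prod_j\bar g_j(z)$, and
$$p_j(u):=\frac{g_j(z,u)}{\bar g_j(z)}=\frac{\Pr[Z=z\mid U_j=u]}{\Pr[Z=z]}.\tag{4}$$
Let $f_j=p_j\cdot\mathbf 1[p_j\le e^\rho]$. By Bayes' rule, its uniform mean is $1-\xi_j(z)$, where $\xi_j(z)=\Pr[\imath(U_j;Z)>\rho\mid Z=z]$.

Put $F_j=2^{-\ell}\sum_{y<2^\ell}f_j(\phi_j(h(y)))$, a function of $h$. The values $h(y)$ are uniform and pairwise independent. Since $|\Omega_j|\le\tau2^r$, the map $\phi_j$ sends the uniform law to a law with density in $[1-\tau,1+\tau]$ relative to the uniform law on $\Omega_j$. Thus
$$\mathbb EF_j\ge1-\xi_j(z)-\tau,\qquad \operatorname{Var}F_j\le2^{-\ell}(1+\tau)e^\rho\le\tau^2 .$$
It follows that $\mathbb E(1-F_j)_+\le\xi_j(z)+2\tau$.

Given $h$, the indices $y_j$ are independent. Therefore
$$\frac{\Pr[\tilde Z=z]}{\Pr[Z=z]}\ge\mathbb E\prod_jF_j\ge1-\sum_j\mathbb E(1-F_j)_+\ge1-\sum_j\big(\xi_j(z)+2\tau\big).$$
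Substitute this into $\mathrm{TV}(Z,\tilde Z)=\sum_z(\Pr[Z=z]-\Pr[\tilde Z=z])_+$ and use $\mathbb E\xi_j(Z)\le\xi$. ∎

## 4 Privacy Amplification via Seeded Shuffling

**Theorem 5** (Amplification from a short seed). *Let $n\ge2$, $\varepsilon_0>0$, $0\le C\le\kappa$ and $e^{-n}\le\beta\le1/2$. There is a shuffler $G$, computable in deterministic time polynomial in $n$, whose seed length $s$ satisfies*
$$s\ln2\le nC+O\Big(n^{2/3}\big(e^{\varepsilon_0}\ln(n/\beta)\big)^{1/3}\ln n\Big),$$
*such that for every $(\varepsilon_0,C)$-protocol and every dataset $D$,*
$$\mathrm{TV}\big(\mathcal A_G(D),\mathcal A_{\rm unif}(D)\big)\le\beta .$$
*Hence $\mathcal A_G$ is $(\varepsilon,\delta+(1+e^\varepsilon)\beta)$-DP whenever $\mathcal A_{\rm unif}$ is $(\varepsilon,\delta)$-DP.*

*In particular, under the hypothesis of Theorem 1, the choice $C=\kappa$ and $\beta=\delta/6$ makes every $\varepsilon_0$-protocol $(\varepsilon^*(n,\varepsilon_0,\delta),2\delta)$-DP.*

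The shuffler depends only on $n,\varepsilon_0,C,\beta$. The protocol and the dataset may be chosen with full knowledge of it.

One might split time into $K$ phases, assign the records to phases at random, and use Algorithm 1 to order each phase. A phase of length $L$ reveals about $LC$ nats on its order, so the orders cost about $nC$ in total. However, the assignment costs about $n\ln K$, and $K$ must grow for the codebook to be cheap. The total is then superlinear.

We therefore derandomize the assignment too, by dividing the records into $K$ blocks that share a second codebook. Once each phase is shuffled, the reports reveal very little about which records were assigned to it. This follows from Theorem 1, because exchanging two records between phases changes only one record in each. In this way amplification by uniform shuffling is used to remove the need for a uniform shuffle.

**Parameters.** Let
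$$\tau=\frac{\beta}{12n^2},\qquad\Lambda=\ln\frac1\tau,\qquad K=\left\lfloor\frac1{32}\Big(\frac{n}{e^{\varepsilon_0}\Lambda}\Big)^{1/3}\right\rfloor .$$
The case $K=0$ is handled in the proof of Theorem 5. For $K\ge1$, set
$$L=\lceil n/K\rceil,\qquad m=\frac n{8K^2},\qquad\alpha=32\sqrt{e^{\varepsilon_0}\Lambda/m},$$
$$\rho_1=16\alpha^2L+\Lambda,\qquad\rho_2=LC+\varepsilon_0\sqrt{2L\Lambda}+\Lambda .$$
Since $n\ge2^{15}K^3e^{\varepsilon_0}\Lambda$, we have $m\ge4096e^{\varepsilon_0}\Lambda$ and $32/\sqrt n\le\alpha\le1/2$.

Split $[n]$ into consecutive intervals $B_1,\dots,B_K$ of sizes $\lfloor n/K\rfloor$ or $L$. We call $B_j$ a *block* when it indexes records and a *phase* when it indexes time steps. The *cell* $S_{jk}$ of a permutation is the set of records of block $j$ that it processes in phase $k$. Its *table* is the matrix $N_{jk}=|S_{jk}|$.

For a uniform permutation, read the table row by row. Given the earlier entries, each entry is hypergeometric. Inverting its distribution function with $\lceil\log_2((n+1)/\tau)\rceil$ random bits samples it within total variation $\tau$, and never yields an impossible value. So $O(K^2\Lambda)$ bits produce a valid table whose law is within $K^2\tau$ of the correct one.

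> **Algorithm 2:** The shuffler $G$
>
> 1. *Table.* Sample $N$ as just described.
> 2. *Cells.* Let $\Omega_j$ be the set of labelings $B_j\to[K]$ that use each label $k$ exactly $N_{jk}$ times. Draw the labelings by $\mathsf{Share}(\Omega_1,\dots,\Omega_K;\rho_1,\tau)$. Let $S_{jk}$ be the set of records of $B_j$ with label $k$.
> 3. *Orders.* Let $\Omega'_k$ be the set of bijections from phase $B_k$ to $\bigcup_jS_{jk}$. Draw the bijections by $\mathsf{Share}(\Omega'_1,\dots,\Omega'_K;\rho_2,\tau)$.
> 4. Return the permutation formed by these $K$ bijections.

The steps use disjoint parts of the seed, and all sets are numbered lexicographically. The *ideal* version of Step 1 samples the table exactly. The ideal versions of Steps 2 and 3 draw independent uniform elements. If all three steps are ideal, the permutation is uniform.

Fix an $(\varepsilon_0,C)$-protocol and a dataset, and let $Z$ be the sequence of reports.

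**Lemma 6** (Orders). *For any fixed cells, replacing Step 3 by its ideal version changes the law of $Z$ by at most $4K\tau$ in total variation.*

*Proof.* Given orders $u_1,\dots,u_K$, the probability of $z$ is $\prod_kg_k(z,u_k)$, where
$$g_k(z,u)=\prod_{t\in B_k}R_t(z_t\mid z_{<t},x_{u(t)}).$$
Let the orders $U_k$ be independent and uniform. By (4), $\imath(U_k;Z)=\ln(g_k(Z,U_k)/\bar g_k(Z))$.

Condition on the reports before phase $k$, which are independent of $U_k$. Then $g_k(\cdot,u)$ is the law of the reports of phase $k$ given $U_k=u$, and $\bar g_k$ is their marginal law. For each history, let $Q_t(\cdot\mid z_{<t})$ be the distribution from Lemma 2(1) for the $n$ records. Apply (2) with $Q=\prod_{t\in B_k}Q_t$. Except with probability $\tau$,
$$\imath(U_k;Z)\le\Lambda+\sum_{t\in B_k}\ln\frac{R_t(Z_t\mid Z_{<t},x_{U_k(t)})}{Q_t(Z_t\mid Z_{<t})}.$$

Each summand lies in $[-\varepsilon_0,\varepsilon_0]$, because $Q_t$ is a mixture of output laws of $R_t$. Given $U_k$ and $Z_{<t}$, its mean is at most $C$. By the Azuma–Hoeffding inequality, the sum exceeds $LC+\varepsilon_0\sqrt{2L\Lambda}$ with probability at most $\tau$. Thus $\Pr[\imath(U_k;Z)>\rho_2]\le2\tau$, and Theorem 4 applies with $\xi=2\tau$. ∎

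**Lemma 7** (Cells). *Fix a table whose entries are all at least $m$, and let Step 3 be ideal. Replacing Step 2 by its ideal version changes the law of $Z$ by at most $6n^2\tau$ in total variation.*

*Proof.* Let $T_{jk}\subseteq B_k$ be the set of times at which the cell $S_{jk}$ is processed. Since Step 3 is ideal, the joint law of these sets depends only on the table, and not on the labelings. We may therefore fix the sets $T_{jk}$. The cells are then placed in their time slots by independent uniform bijections $\sigma_{jk}:T_{jk}\to S_{jk}$.

*The channel has product form.* Given labelings $u_1,\dots,u_K$, the probability of $z$ is $\prod_jg_j(z,u_j)$, where
$$g_j(z,u_j)=\prod_k\mathbb E_{\sigma_{jk}}\prod_{t\in T_{jk}}R_t(z_t\mid z_{<t},x_{\sigma_{jk}(t)}).$$

*Replacing one record.* The process of shuffling each cell into its slots and running the protocol makes sense for arbitrary lists of records in the cells. We claim that replacing one record in one cell gives $(\alpha/2,4\tau)$-close laws of $Z$.

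To see this, fix the bijections of all other cells, and let $t_1<\dots<t_{m'}$ be the slots of the affected cell. Here $m'\ge m$. Cut $[n]$ into $m'$ consecutive intervals so that the $i$th contains $t_i$, and regard the reports in each interval as a single report. Given the history, the probability of such a report is a product in which only the factor at time $t_i$ depends on the affected cell's data. So these reports form an $\varepsilon_0$-protocol run on a uniform shuffle of $m'$ records.

Theorem 1 applies with $\delta=4\tau$, since $m'\ge4096e^{\varepsilon_0}\Lambda$. Its privacy parameter is at most
$$8\sqrt{e^{\varepsilon_0}\Lambda/m}+8e^{\varepsilon_0}/m\le\alpha/2 .$$
Averaging over the other bijections proves the claim.

*Exchanging two labels.* Exchanging two different labels within block $j$ amounts to two such replacements. The resulting laws of $Z$ are $(\alpha,12\tau)$-close, since $1+e^{\alpha/2}\le3$. This holds for all labelings of the other blocks, and hence after averaging over them.

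*The information density.* Let the labelings $U_j$ be independent and uniform, and view $U_j$ as a string over $[K]$. Fix a prefix and two different symbols $b,b'$ that can follow it. Take a uniform labeling with this prefix and next symbol $b$. Exchange that symbol with a uniformly chosen later occurrence of $b'$. The new suffix has the correct symbol counts and an exchangeable law, so the result is a uniform labeling with the same prefix and next symbol $b'$.

This coupling verifies the hypothesis of Lemma 3 with $\delta=12\tau$. Using $KL\le2n$ and $\alpha\ge32/\sqrt n$, we obtain
$$\Pr[\imath(U_j;Z)>\rho_1]\le\tau+36KL\tau/\alpha\le4n^{3/2}\tau .$$
Theorem 4 bounds the distance by $K(4n^{3/2}+2)\tau$. This is at most $6n^2\tau$ because $K\le n^{1/3}$. ∎

*Proof of Theorem 5.* Let $\Delta=n^{2/3}(e^{\varepsilon_0}\Lambda)^{1/3}$. Since $\Lambda=O(\ln(n/\beta))$, the required seed bound follows from $s\ln2\le nC+O(\Delta\ln n)$.

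If $K=0$, then $n<32\Delta$. In that case, reduce a uniform integer of $\lceil\log_2(n!/\beta)\rceil=O(n\ln n)$ bits modulo $n!$, and output the permutation with that number. Its law is within $\beta$ of uniform. From now on let $K\ge1$ and use Algorithm 2.

*Distance.* Make Step 3 ideal, then Step 1, then Step 2. The first change costs at most $4K\tau$ by Lemma 6, and the second at most $K^2\tau$.

In the exact table, $N_{jk}$ is hypergeometric with mean $|B_j||B_k|/n\ge2m$. The Chernoff bound holds for sampling without replacement [Hoe63], so $\Pr[N_{jk}<m]\le e^{-m/4}\le\tau$. By Lemma 7, the third change costs at most $K^2\tau+6n^2\tau$. The total is at most $12n^2\tau=\beta$.

*Seed length.* The choice of $K$ gives $L=O(\Delta)$, $K^2e^{\varepsilon_0}\Lambda\le\Delta$ and $C\le\varepsilon_0\le\ln n$. Step 1 uses $O(\Delta)$ bits. We have $\rho_1=O(Ke^{\varepsilon_0}\Lambda)$, so by (3) Step 2 uses $O(\Delta\ln n)$ bits. For Step 3,
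$$(K+2)LC\le nC+(K+2L)\ln n,$$
and, since $\varepsilon_0^2\le e^{\varepsilon_0}$,
$$K\varepsilon_0\sqrt{L\Lambda}\le\sqrt{L\cdot K^2e^{\varepsilon_0}\Lambda}=O(\Delta).$$
So (3) bounds the cost of Step 3 by $nC+O(\Delta\ln n)$ nats.

*Running time.* All integers and field elements have $O(n\ln n)$ bits. Hypergeometric probabilities are ratios of binomial coefficients. A permutation, or a string with prescribed symbol counts, can be recovered from its lexicographic number in polynomial time. The field $\mathbb F_{2^r}$ can be constructed deterministically in time polynomial in $r$ [Sho90].

*Privacy.* For neighboring $D,D'$ and any event $A$, the distance bound gives
$$\Pr[\mathcal A_G(D)\in A]\le e^\varepsilon\big(\Pr[\mathcal A_G(D')\in A]+\beta\big)+\delta+\beta .$$
For the last assertion, the hypothesis of Theorem 1 implies both $\delta/6\ge e^{-n}$ and $1+e^{\varepsilon^*}\le6$. ∎

**Remark 1.** With $C=\kappa$, the theorem also covers randomizers with arbitrary standard Borel ranges, by the usual reduction to extremal randomizers [KOV16]. On the $n$ given records, write the output laws as $c_i(z)\,w(dz)$ with $c(z)\in[1,e^{\varepsilon_0}]^n$. Write $c(z)=\sum_o\lambda_o(z)\,o$ as a convex combination of the corners $o$ of this cube. The randomizer that outputs $o$ on record $i$ with probability $o_i\int\lambda_o\,dw$ is $\varepsilon_0$-DP and has finite range. The original report is recovered by sampling $z$ proportionally to $\lambda_o\,dw$, which does not use the record. Fixing the coins of these samplers leaves a protocol with finite ranges, and the distance bound survives averaging over the coins.

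### 4.1 Shuffling after local randomization

Suppose that all users apply the same randomizer. For each fixed permutation, permuting the reports gives the same law as permuting the records. Theorem 5 with $C=\mathrm{cap}(R)$ therefore yields the following.

**Corollary 8.** *Let $R$ be $\varepsilon_0$-DP and let $e^{-n}\le\beta\le1/2$. There is a polynomial-time shuffler with*
$$s\ln 2\le n\,\mathrm{cap}(R)+O\Big(n^{2/3}\big(e^{\varepsilon_0}\ln(n/\beta)\big)^{1/3}\ln n\Big)$$
*such that, for every dataset, applying it to the reports $R(x_1),\dots,R(x_n)$ gives a law within total variation $\beta$ of the uniformly shuffled reports.*

In this special case, a party trusted to read the reports could simply sort them [BHNS20]. Our results concern permutations that are independent of the data. This is the situation when the shuffler handles encrypted reports, or when the order is drawn in advance as in [EFMRTT19].

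### 4.2 Lower Bound for Seeded Shufflers

The reports contain about $n\,\mathrm{cap}(R)$ nats of information on the data and the permutation together. A private output says little about independent records, an observation that goes back to [MMPRTV10]. The rest must be supplied by the permutation.

**Theorem 9** (Entropy lower bound). *Consider the protocol that uses one $\varepsilon_0$-DP randomizer $R$ at every step. Let $\Pi$ be a random permutation and $W$ a finite public random variable, with $(\Pi,W)$ independent of the data. If $D\mapsto(W,\mathcal A_\Pi(D))$ is $(\varepsilon,\delta)$-DP with $\varepsilon\le\varepsilon_0$, then*
$$H(\Pi\mid W)\ge n\big(\mathrm{cap}(R)-\varepsilon^2/2-3\varepsilon_0\delta\big).$$

*Proof.* Draw $X_1,\dots,X_n$ independently from a finitely supported prior $\mu$, and let $Z=\mathcal A_\Pi(X)$. Given $(\Pi,W)$, the pairs $(X_{\Pi(t)},Z_t)$ are i.i.d. Hence
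$$n\,I(X_1;R(X_1))=I(X;Z\mid\Pi,W)\le I(X;Z\mid W)+H(\Pi\mid W).$$
By the chain rule and the independence of the $X_i$,
$$I(X;Z\mid W)=I(X;Z,W)\le\sum_iI(X_i;Z,W\mid X_{-i}).$$
It suffices to bound each summand by $\varepsilon^2/2+3\varepsilon_0\delta$ and take the supremum over $\mu$.

Fix $X_{-i}$, and let $P_x$ be the law of $(Z,W)$ when $X_i=x$. By convexity, the mutual information is at most $\mathbb E\,\mathrm{KL}(P_x\|P_{x'})$ for independent $x,x'\sim\mu$. By symmetry this equals
$$\mathbb E\sum_{\omega:\,P_x(\omega)>P_{x'}(\omega)}\big(P_x(\omega)-P_{x'}(\omega)\big)\ln\frac{P_x(\omega)}{P_{x'}(\omega)} .\tag{5}$$

The likelihood ratio is at most $e^{\varepsilon_0}$, since this is so for each fixed permutation. For $1\le y\le e^{\varepsilon_0}$,
$$(y-1)\ln y\le\varepsilon(y-1)+2\varepsilon_0(y-e^\varepsilon)_+ .$$
Indeed, $(y-1)(\ln y-\varepsilon)$ is nonpositive on $[1,e^\varepsilon]$, and its derivative is at most $2\ln y\le2\varepsilon_0$. So the sum in (5) is at most $\varepsilon\,\mathrm{TV}(P_x,P_{x'})+2\varepsilon_0\delta$.

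Finally, adding the closeness inequalities for $\{P_x>P_{x'}\}$ and its complement gives $1+\mathrm{TV}\le e^\varepsilon(1-\mathrm{TV})+2\delta$. Thus $\mathrm{TV}\le\tanh(\varepsilon/2)+\delta\le\varepsilon/2+\delta$, and the bound follows. ∎

To reach the constant $\kappa$ we use the *subset randomizer* of [WHW+16]. On input $x\in[d]$, it outputs a $k$-element set $z\subseteq[d]$ with probability
$$a\,e^{\varepsilon_0\mathbf 1[x\in z]}\Big/\binom dk,\qquad a=\frac1{1+(e^{\varepsilon_0}-1)k/d}.$$
On a uniform input its output is uniform, and its information density is distributed as $Y_a$. Letting $a\to1/\theta$ gives capacities that tend to $\kappa$. In particular, for fixed $\varepsilon_0$ and $\eta>0$, a shuffler of entropy at most $(1-\eta)n\kappa$ leaves $\varepsilon+\delta$ bounded away from zero, however large $n$ is.

Let $s^*(n,\varepsilon_0,\varepsilon,\delta)$ be the least seed length of a shuffler that makes every $\varepsilon_0$-protocol $(\varepsilon,\delta)$-DP.

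**Corollary 10.** *Let $n\to\infty$ with $\delta=n^{-c}$ for a fixed $c\ge1$. Suppose that $\varepsilon_0\ge n^{-1/7}$ and $e^{\varepsilon_0}=o(n/\ln n)$. If $\varepsilon^*(n,\varepsilon_0,\delta/2)\le\varepsilon=o(\min\{1,\varepsilon_0\})$, then*
$$s^*\ln2=(1+o(1))\,n\kappa ,$$
*and the shuffler of Theorem 5 attains this.*

*Proof.* We have $\kappa=\Theta(\min\{\varepsilon_0^2,\varepsilon_0\})$. Hence $\varepsilon^2/2+3\varepsilon_0\delta=o(\kappa)$, and the lower bound follows from Theorem 9 and $H(\Pi)\le s\ln2$.

For the upper bound we check that the error term of Theorem 5 is $o(n\kappa)$.

- If $\varepsilon_0\le1$, it is $n^{2/3+o(1)}$, while $n\kappa=\Omega(n^{5/7})$.
- If $1\le\varepsilon_0\le\frac12\ln n$, it is at most $n^{5/6+o(1)}$, while $n\kappa=\Omega(n)$.
- If $\varepsilon_0\ge\frac12\ln n$, it is $o(n\ln n)$, while $n\kappa=\Omega(n\ln n)$. ∎

### 4.3 The Second-Order Term

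**Theorem 11.** *Fix $\varepsilon_0>0$. Let $n\to\infty$ with $\lambda=\ln(1/\delta)$ satisfying $\ln n=o(\lambda)$ and $\lambda=o(n)$. For $\varepsilon=\varepsilon^*(n,\varepsilon_0,\delta/2)$,*
$$s^*(n,\varepsilon_0,\varepsilon,\delta)\ln2=n\kappa+(1+o(1))\sqrt{2vn\lambda}.$$

*Proof.* Implied constants in this proof may depend on $\varepsilon_0$. Note that $\varepsilon=\Theta(\sqrt{\lambda/n})$ and $\lambda=o(\sqrt{n\lambda})$.

*Upper bound.* Let $\tau=\delta/60$. We first bound the information density of a uniform permutation $\Pi$. Uniformly in $a$,
$$\ln\mathbb Ee^{\gamma Y_a}=\gamma\,\mathbb EY_a+\tfrac{\gamma^2}2\operatorname{Var}Y_a+O(\gamma^3).$$
The second derivative of $a\mapsto\mathbb EY_a$ is at most $-1$, so $\mathbb EY_a\le\kappa-\frac12(a-1/\theta)^2$. Also $\operatorname{Var}Y_a\le v+O(|a-1/\theta|)$. Maximizing over $a$ gives
$$\max_a\ln\mathbb Ee^{\gamma Y_a}\le\gamma\kappa+\gamma^2v/2+O(\gamma^3).$$

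Fix a protocol and a dataset, and let $Q=\prod_tQ_t(z_t\mid z_{<t})$ with $Q_t$ from Lemma 2(2). Conditioning on $\Pi$ and on successive histories yields
$$\mathbb E\big(P(Z\mid\Pi)/Q(Z)\big)^\gamma\le\exp\big(n(\gamma\kappa+\gamma^2v/2+O(\gamma^3))\big).$$
Take $\gamma=\sqrt{2\lambda/(vn)}$. Markov's inequality and (2) give
$$\Pr[\imath(\Pi;Z)>\rho]\le2\tau,\qquad\rho=n\kappa+(1+o(1))\sqrt{2vn\lambda},\tag{6}$$
where $\rho$ does not depend on the protocol or the dataset.

Next we choose one codebook for all protocols. For $M\in[0,\varepsilon_0]^{n\times n}$, let $p_M(\pi)$ be proportional to $\exp(\sum_tM_{t,\pi(t)})$, normalized to have uniform mean one. Let $f_M=\min\{p_M,e^\rho\}$. For every protocol, dataset and output $z$, the function $\pi\mapsto P(z\mid\pi)/P(z)$ equals $p_M$ for some $M=M(z)$.

Rounding the entries of $M$ down to multiples of $\tau/n$ changes $f_M$ pointwise by a factor in $[e^{-\tau},e^\tau]$. There are at most $T=(1+n\varepsilon_0/\tau)^{n^2}$ rounded matrices.

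Let $s$ be least such that $2^s>2e^\rho\tau^{-2}\ln T$, so that $s\ln2=\rho+O(\lambda)$. Choose the $2^s$ values of $G$ independently and uniformly. For a fixed $M$, the Chernoff bound shows that the average of $f_M$ over these values is below $\mathbb Ef_M-\tau$ with probability at most $\exp(-2^s\tau^2/(2e^\rho))<1/T$. So some $G$ avoids this event for every rounded matrix. For this $G$ and every $M$, the average of $p_M$ over the values of $G$ is at least
$$e^{-\tau}(e^{-\tau}\mathbb Ef_M-\tau)\ge\mathbb Ef_M-3\tau.$$

For $M=M(z)$, that average equals $\Pr[\mathcal A_G(D)=z]/\Pr[\mathcal A_{\rm unif}(D)=z]$. Moreover, $1-\mathbb Ef_{M(z)}\le\Pr[\imath(\Pi;Z)>\rho\mid Z=z]$. Summing over $z$ as in Theorem 4 and using (6), the total variation distance is at most $5\tau$. By Theorem 1, $\mathcal A_G$ is $(\varepsilon,\delta/2+30\tau)$-DP, and $\delta/2+30\tau=\delta$.

*Lower bound.* Let $G$ be a shuffler with seed length $s$ that makes every $\varepsilon_0$-protocol $(\varepsilon,\delta)$-DP. Use the subset randomizer with $d=n$, choosing $k$ so that $a=1/\theta+O(1/n)$. Let $X$ be uniform on $[n]^n$, let $U$ be the seed, and let $Z=\mathcal A_G(X)$.

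The sequence $Z$ is uniform, and $P(Z\mid X)\ge2^{-s}P(Z\mid X,U)$. Therefore
$$\imath(X;Z)\ge n\ln a+\varepsilon_0J-s\ln2,\tag{7}$$
where $J$ counts the reports that contain their own input. The variable $J$ is binomial with parameters $n$ and $q=q(a)$.

The coordinates of $X$ are independent and $\mathcal A_G$ is $(\varepsilon,\delta)$-DP. So for large $n$, Lemma 3 applies with $K=L=n$ and $\alpha=\varepsilon$. It gives
$$\Pr\big[\imath(X;Z)>16\varepsilon^2n+\lambda\big]\le\delta+3n^2\delta/\varepsilon=e^{-(1-o(1))\lambda}.$$

Fix $\eta\in(0,1)$ and let $j=\lceil nq+(1-\eta)\sqrt{2nq(1-q)\lambda}\rceil$. The standard lower bound for a binomial probability gives
$$\Pr[J=j]\ge\frac{e^{-n\,\mathrm{KL}(j/n\,\|\,q)}}{n+1}=e^{-((1-\eta)^2+o(1))\lambda}.$$
For large $n$ this exceeds the previous probability. Hence some outcome has both $J=j$ and $\imath(X;Z)\le16\varepsilon^2n+\lambda=O(\lambda)$. At that outcome, (7) gives
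$$s\ln2\ge n\,\mathbb EY_a+(1-\eta)\sqrt{2n\lambda\operatorname{Var}Y_a}-O(\lambda).$$
Since $\mathbb EY_a=\kappa-O(1/n)$, $\operatorname{Var}Y_a=v+O(1/n)$, and $\eta$ is arbitrary, the theorem follows. ∎

## 5 Discussion and Future Work

For fixed $\varepsilon_0$, our shuffler uses only $e^{O(n)}$ of the $n!$ permutations, so its law is very far from uniform. The noise in the reports hides this from the analyst. The amount of secret randomness required is set by how much the reports can say, and not by how small the target $\varepsilon$ is.

The results are asymptotic, and the constants in Algorithm 2 are too large for deployment as they stand. Its lower-order term is about $n^{2/3}$, whereas Theorem 11 shows that about $\sqrt{n\ln(1/\delta)}$ is possible. Finding an explicit shuffler with that overhead remains open. We have also counted only secret bits, and we make no claim about the communication needed to apply the permutation securely.

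Finally, the analysis uses pure local privacy and reads each record once. It would be useful to know whether capacity remains the exact threshold for randomizers with unbounded likelihood ratios, and for protocols that return to the same shuffled record several times.
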